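# ON THE ABSOLUTE APPROXIMATION RATIO OF UNIT-BOX TOTAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the total least squares problem on the unit box $[-1,1]^n$ can be approximated in the absolute (multiplicative) sense, where the known factor is linear in $n$. We give a polynomial-time $O(n^{1/3})$-approximation and prove that the exponent $1/3$ is optimal under the exponential time hypothesis. On the same box, we determine the worst-case ratios of three semidefinite relaxations up to constant factors. The ratio is $\Theta(n)$ for the relaxation of Beck and Teboulle, $\Theta(n^{1/2})$ for the enhanced relaxation of Xu, Xia and Han, and $\Theta(n^{1/3})$ when all pairwise products of the bound constraints are used. In the last case, the second-order cone constraints of the enhanced relaxation are redundant.

## 1. Introduction

The subject of this paper is the total least squares problem on the unit box,

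$$\text{(BTLS)}\qquad \min\ f(x)=\frac{\|Ax-b\|^2}{x^Tx+1}\qquad \text{s.t.}\quad x\in\Omega=[-1,1]^n,$$

where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. A point $x\in\Omega$ is an *absolute $\rho$-approximate solution* if $f(x)$ is at most $\rho$ times the optimal value.

The quantity $f(x)$ is the squared norm of the smallest perturbation of $[A,b]$ that makes $x$ an exact solution of $Ax=b$. Its unconstrained minimization reduces to a singular value decomposition [12], and one ellipsoidal constraint keeps the problem tractable [4]. For several quadratic constraints, Beck and Teboulle [5] give a semidefinite programming relaxation (SDP).

The box-constrained problem is studied by Xu, Xia and Han [24], who prove it NP-hard. For zero-centered boxes they derive a relative $4/7$-approximation from Ye's theorem [25]. This bounds the error by a fraction of $\max f-\min f$, which may be far larger than $\min f$ when the model fits well. Their absolute guarantee on the unit box comes from ordinary least squares. Its factor is $n+1$, or $(n+1)/2$ if the box changes the least squares value. They also introduce an enhanced relaxation (ISDP), with second-order cone (SOC) constraints [8, 22] and constraints from the reformulation-linearization technique (RLT) [2]. They leave open whether it gives a better approximation.

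Logarithmic factors are known for quadratic maximization over concentric ellipsoids [18] and over central sections of a box [19]. Tseng's bound [23] for non-concentric ellipsoids deteriorates when the reference point approaches the boundary, which is where a constrained least squares solution typically lies. An $\tilde O(n^{1/3})$ factor is known for a different ratio problem, in which an indefinite form is maximized over $\{-1,0,1\}^n$ [7]. We know of no sublinear absolute factor for (BTLS).

We ask which power of $n$ is the right one. Our first result is that, under the exponential time hypothesis (ETH), no polynomial-time algorithm achieves $n^{1/3-\epsilon}$. Our second result is the following table, in which (FSDP) denotes the relaxation with the full set of RLT constraints.

| Relaxation | Products of bounds used | Worst-case ratio on $\Omega$ |
|---|---|---|
| (SDP) [5] | upper × lower, same variable | $\Theta(n)$ |
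| (ISDP) [24] | upper × lower, plus SOC constraints | $\Theta(n^{1/2})$ |
| (FSDP) | all pairs | $\Theta(n^{1/3})$ |

Each upper bound comes with a polynomial-time rounding. The second row answers the question in [24], and the third attains the optimal exponent.

The exponents come from a trade-off. Suppose the mean of the relaxed solution is close to $k$ facets. Then the mean is long, and is itself an $O(n/k)$-approximate solution. On the other hand, only these $k$ facets seriously obstruct rounding. They cost a factor $k$ for (ISDP) and $\sqrt k$ for (FSDP).

Section 2 proves the hardness result. Section 3 compares the relaxations, and Section 4 rounds them. Section 5 gives matching examples, and Section 6 concludes.

**Notations.** We write $v(\cdot)$ for an optimal value, $\mathrm E$ for expectation, $e$ for an all-one vector and $e_i$ for a coordinate vector. The symbols $\|\cdot\|_F$ and $\circ$ denote the Frobenius norm and the entrywise product. The letter $C$ denotes absolute constants. In the running times of the rounding procedures, we follow the usual convention of suppressing the precision of convex programs and eigenvalue decompositions.

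## 2. Hardness of approximation

This section is devoted to the following result.

**Theorem 1.** *Let $0<\epsilon<1/3$. Unless ETH fails, no deterministic polynomial-time algorithm finds an absolute $n^{1/3-\epsilon}$-approximate solution of (BTLS) with rational data.*

We use a standard consequence of ETH, the sparsification lemma [13] and the quasi-linear PCP theorem [9]; see [10, Conjecture 5 and Theorem 6]. There is $\delta\in(0,1)$ such that, for every $c>0$, the following cases for a 3-CNF formula with $N$ clauses cannot be distinguished in time $2^{O(N^{1-c})}$:

- YES: the formula is satisfiable.
- NO: every assignment violates at least $\delta N$ clauses.

The link between two-prover games and quadratic programming goes back to [6, 11]. Covering a formula by a few large sets of clauses, as in Lemma 3, is an idea of Dinur and Manurangsi [10].

We first relate (BTLS) to affine sections of the box. For $S=\{x:Gx=g\}$, put
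$$R(S)=\max\{1+\|x\|^2:x\in S\cap\Omega\},$$
with $R(S)=1$ if $S\cap\Omega=\emptyset$. For $\Lambda>0$, the function
$$f_\Lambda(x)=\frac{1+\Lambda^2\|Gx-g\|^2}{1+\|x\|^2}\tag{1}$$
is the objective of (BTLS) with $A=\binom{\Lambda G}{0}$ and $b=\binom{\Lambda g}{1}$.

**Lemma 2.** *If $S$ meets $\Omega$, then $\min_\Omega f_\Lambda\le 1/R(S)$, with equality in the limit $\Lambda\to\infty$. For any rational $G,g$, one can compute in polynomial time a value $\Lambda$ with $\min_\Omega f_\Lambda\ge 1/(3R(S))$.*

**Proof.** The upper bound is clear. A point of $\Omega$ with $\Lambda^2\|Gx-g\|^2\ge n$ has $f_\Lambda(x)\ge1$. By compactness, the other points approach $S\cap\Omega$ uniformly as $\Lambda\to\infty$. This gives the limit.

For rational data, the standard sensitivity and size bounds for linear programs [20, Chapter 10] give a $\Lambda$ of polynomial bit length for which each of these other points is within distance $1$ of some $x'\in S\cap\Omega$. If the intersection is empty, they give a $\Lambda$ for which there are no such points. Finally, $1+\|x\|^2\le 3+2\|x'\|^2\le 3R(S)$. ∎

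Fix an integer $\kappa\ge 2/\epsilon$ and let $N$ be large. Let $r$ be the power of two with $r\le N^{1/(4\kappa)}<2r$, and put $L=r^\kappa$. Asymptotic notation in this section may depend on $\kappa$ and $\delta$.

**Lemma 3.** *For some positive integer $\ell=O(N/r)$, one can construct in time $2^{O(\ell\log N)}$ a polytope $K$, given by linear equations and nonnegativity, with the following properties. Each $\xi\in K$ is a list of probability vectors, among them distributions $\xi_1,\dots,\xi_L$ on $\{0,1\}^\ell$. In the YES case, some $\xi\in K$ has all $\xi_i$ equal to point masses. In the NO case, every $\xi\in K$ satisfies $\sum_i\|\xi_i\|^2\le r$.*

**Proof.** Split the clauses into $L^2$ blocks of size at most $2N/L^2$, indexed by $(g,h)\in\mathbb F_L^2$. Fix $Z\subset\mathbb F_L$ with $|Z|=\lceil 4L/(\delta r)\rceil$. For $i\in\mathbb F_L$, let *view* $i$ be the union of the blocks with $gi+h\in Z$. It contains $O(N/r)$ clauses. Let $V_i$ be its set of variables.

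For a random block, the events $gi+h\in Z$ are pairwise independent. By Chebyshev's inequality, any $r$ views miss at most a fraction $L/(r|Z|)\le\delta/4$ of the blocks, hence at most $\delta N/2$ clauses. In the NO case, therefore, no assignment satisfies $r$ views.

Put $\ell=\max\{L^2,\max_i|V_i|\}=O(N/r)$. We take a polytope of Sherali–Adams type [21]. A point of $K$ assigns a distribution on $\{0,1\}^T$ to each set $T$ of at most $\ell$ variables. These distributions must be consistent under marginalization. The distribution $\xi_i$ on $V_i$ must be supported on assignments satisfying view $i$, which we pad with zeros to length $\ell$. The YES case is immediate.

In the NO case, fix $\xi\in K$ and let $\sigma_i$ be a most likely assignment under $\xi_i$. For each pair $\sigma_i,\sigma_j$ that disagrees on a common variable, put one such variable into a set $T$. Then $|T|\le L^2$.

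Draw $\sigma$ from the distribution on $T$, and let $I$ be the set of $i$ such that $\sigma$ and $\sigma_i$ agree on $T\cap V_i$. By the choice of $T$, the assignments $\sigma_i$ with $i\in I$ are pairwise consistent. They extend to a global assignment, so $|I|<r$. Consistency of the marginals gives $\Pr(i\in I)\ge\xi_i(\sigma_i)\ge\|\xi_i\|^2$. Summing over $i$ proves the claim. ∎

The gap $L/r$ is tiny compared with the size of $K$. We amplify it by sequential repetition, using hashing to keep the number of variables close to the square of the gap.

**Lemma 4.** *There is a perfect square $D\ge N$, with $\log D=O(N^{1-1/(5\kappa)})$, for which one can construct in time $D^{O(1)}$ a system of rational linear equations in $k\le D^{2+o(1)}$ variables $\zeta$, with a designated subvector $\pi$, such that:*

1. *every nonnegative solution lies in $[0,1]^k$;*
2. *in the YES case, some nonnegative solution has $\|\pi\|^2=1/D$;*
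3. *in the NO case, every nonnegative solution has $\|\pi\|^2\le D^{-2+3/\kappa}$.*

**Proof.** Put $s=8\kappa$ and $Q=L^s$. For large $N$,
$$Q^{1/\kappa}=r^s\ge N^2/2^s\ge\kappa s\ell\ge 4.\tag{2}$$
Let $J$ be the least multiple of $\kappa$ with $D:=Q^J\ge 2^{\ell\log^2N}$. Then $D$ is a square and $\log D=O(\ell\log^2N)=O(N^{1-1/(5\kappa)})$.

*The process.* Consider a Markov decision process with $J$ epochs of $s$ steps. In a state $z$, the controller chooses $\xi^z\in K$. An index $i$ is then drawn uniformly, and an answer $\sigma$ is drawn from $\xi_i^z$.

Identify the $s$ indices of epoch $j$ with an element $c_j\in\mathbb F_Q$. Concatenate its answers into $\alpha_j\in\{0,1\}^{s\ell}$, and set $\alpha_j=0$ for $j\le0$. The *window* of epoch $j$ is the string $(\alpha_{j-\kappa},\dots,\alpha_{j-1})$. Read it as the coefficient list of a polynomial over $\mathbb F_Q$, and let $h_j$ be the value of that polynomial at $c_j$. The state after epoch $j$ is
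$$(c_1,\dots,c_j;\ h_1,\dots,h_j;\ \alpha_{j-\kappa+1},\dots,\alpha_j).$$
Within an epoch, the state also records the indices and answers drawn so far in that epoch. At any time there are at most $D^2 2^{(\kappa+1)s\ell}$ states.

*The equations.* We use the usual occupation variables: the probability $p(z)$ of visiting $z$ and, for non-final $z$, the vector $\zeta^z=p(z)\xi^z$. Impose on $\zeta^z$ the equations of $K$ with right-hand sides multiplied by $p(z)$. Also impose $p(\text{start})=1$ and, for every other state $z'$,
$$p(z')=\frac1L\sum_{(z,i,\sigma)\text{ leading to }z'}\zeta^z_i(\sigma).$$
Every policy gives a nonnegative solution. Conversely, in a nonnegative solution $p(z)=0$ forces $\zeta^z=0$, and otherwise $\zeta^z/p(z)\in K$. So every nonnegative solution comes from a policy, which proves item 1.

There are at most $(sJ+1)D^22^{O(\ell\log N)}=D^{2+o(1)}$ variables. Let $\pi$ be the distribution of the final state.

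*The YES case.* Always choose the point of Lemma 3. The final state is then an injective function of $(c_1,\dots,c_J)$, so $\pi$ is uniform on $D$ states.

*The NO case.* Fix a policy. Run two copies of the process with common indices and conditionally independent answers. The final state records the index sequence, which is uniform on $D$ values. Hence
$$\|\pi\|^2=D^{-1}\Pr(\text{the two final states coincide}).\tag{3}$$

Call epoch $j$ *lucky* if $\alpha_j=\alpha'_j$, or if its two windows differ but $h_j=h'_j$. By Lemma 3 and the Cauchy–Schwarz inequality, the answers in any one step agree with conditional probability
$$L^{-1}\sum_i\langle\xi_i^z,\xi_i^{z'}\rangle\le r/L.$$
The windows are determined before $c_j$ is drawn, and two distinct polynomials of degree less than $\kappa s\ell$ agree at fewer than $\kappa s\ell$ points. By (2), given all earlier epochs, an epoch is lucky with probability at most
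$$(r/L)^s+\kappa s\ell/Q\le 2Q^{-1+1/\kappa}.$$

Suppose the final states coincide, so that $h_j=h_j'$ for all $j$. If epoch $j$ is unlucky, then $\alpha_j\ne\alpha_j'$. The next $\kappa$ epochs then have different windows and must be lucky. Thus at least $J(1-1/\kappa)$ epochs are lucky. By a union bound and (2), this has probability at most
$$2^J\big(2Q^{-1+1/\kappa}\big)^{J(1-1/\kappa)}\le4^JD^{-1+2/\kappa}\le D^{-1+3/\kappa}.$$
Item 3 follows from (3). ∎

**Proof of Theorem 1.** Let $d$ be a power of two with $k\le d<2k$. Pad $\pi$ with zeros to length $d$, and let $H$ be a $\pm1$ Hadamard matrix of order $d$. Let $\chi$ range over a $2\kappa$-wise independent family of sign vectors of size $d^{O(\kappa)}$ [1]. For each fixed $\pi$,
$$\mathrm E_\chi\sum_j(H\operatorname{Diag}(\chi)\pi)_j^{2\kappa}\le d(2\kappa)^\kappa\|\pi\|^{2\kappa}.$$
So some $\chi$ satisfies
$$\|H\operatorname{Diag}(\chi)\pi\|_\infty\le\beta\|\pi\|,\qquad \beta:=\big\lceil\sqrt{2\kappa}\,d^{1/(2\kappa)}\big\rceil\le D^{1/\kappa+o(1)}.\tag{4}$$

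Let $S_\chi$ be the affine space of vectors $(e-\zeta,y)$, where $\zeta$ solves the equations of Lemma 4 and $y$ consists of $D$ copies of $(\sqrt D/\beta)H\operatorname{Diag}(\chi)\pi$. Then
$$n=k+dD\le D^{3+o(1)},\qquad \|y\|^2=dD^2\|\pi\|^2/\beta^2.$$

In the YES case, item 1 and (4) place the solution of item 2 in $\Omega$ for some $\chi$. Hence $R(S_\chi)\ge dD/\beta^2$. In the NO case, membership in $\Omega$ forces $\zeta\ge0$, so for every $\chi$,
$$R(S_\chi)\le1+k+dD^{3/\kappa}\le3dD^{3/\kappa}.$$

By Lemma 2, some instance (1) has value at most $\beta^2/(dD)$ in the YES case. In the NO case, all have value at least $1/(9dD^{3/\kappa})$. The quotient of these thresholds is at least $D^{1-5/\kappa-o(1)}$. It exceeds $n^{1/3-\epsilon}\le D^{1-3\epsilon+o(1)}$, because $5/\kappa<3\epsilon$.

Running the supposed algorithm for every $\chi$ would therefore distinguish the two cases in time $D^{O(1)}=2^{O(N^{1-1/(5\kappa)})}$. This contradicts ETH. ∎

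## 3. SDP relaxations

We now define the three relaxations and show that the last implies the other two. Put $B=[A,-b]$ and $M=B^TB$. Let $\mathcal A$ consist of the $2n$ vectors
$$a_i^+=\binom{-e_i}{1},\qquad a_i^-=\binom{e_i}{1},$$
and let $\mathcal C=\{p\in\mathbb R^{n+1}:a^Tp\ge0\ \ \forall a\in\mathcal A\}$. A nonzero $p=(y,z)\in\mathcal C$ has $z>0$ and gives the feasible point $y/z$, with
$$f(y/z)=\|Bp\|^2/\|p\|^2.$$
We call this number the *value* of $p$.

Each relaxation minimizes $\operatorname{Tr}(MW)$ subject to $W\succeq0$, $\operatorname{Tr}W=1$, and the following constraints:

$$\begin{aligned}
&\text{(SDP)}&&(a_i^+)^TWa_i^-\ge0\quad\forall i;\\
&\text{(ISDP)}&&(a_i^+)^TWa_j^-\ge0\quad\forall i,j,\qquad W\succeq ww^T,\qquad\|Wa\|\le a^Tw\quad\forall a\in\mathcal A;\\
&\text{(FSDP)}&&a^TWa'\ge0\quad\forall a,a'\in\mathcal A.
\end{aligned}$$

Here $w\in\mathbb R^{n+1}$ is an extra variable, and (ISDP) is the relaxation of [24] written with a Schur complement. Its RLT constraints multiply an upper bound by a lower bound. The products of two upper bounds, or of two lower bounds, appear only in (FSDP).

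**Lemma 5.** *Let $W$ be feasible for (FSDP), and let $P$ be any matrix with $n+1$ columns. One can compute in polynomial time a vector $w$ with $ww^T\preceq W$ and*
$$\|PWa\|\le\sqrt{\operatorname{Tr}(PWP^T)}\;a^Tw\qquad\forall a\in\mathcal A.$$

**Proof.** Put $G=PW^{1/2}$ and $u_a=W^{1/2}a$, so that $u_a^Tu_{a'}\ge0$. Choose unit vectors $q_a$ with $\|Gu_a\|=q_a^TGu_a$. For weights $\nu_a\ge0$,
$$\begin{aligned}
\sum_a\nu_a\|Gu_a\|&=\Big\langle G,\sum_a\nu_aq_au_a^T\Big\rangle\\
&\le\|G\|_F\Big(\sum_{a,a'}\nu_a\nu_{a'}(q_a^Tq_{a'})(u_a^Tu_{a'})\Big)^{1/2}\le\|G\|_F\Big\|\sum_a\nu_au_a\Big\|.
\end{aligned}$$
Let $\nu$ range over the simplex. The minimax theorem gives
$$\max_{\|h\|\le1}\min_a\big(\|G\|_F\,h^Tu_a-\|Gu_a\|\big)=\min_\nu\Big(\|G\|_F\Big\|\sum_a\nu_au_a\Big\|-\sum_a\nu_a\|Gu_a\|\Big)\ge0.$$
A maximizer $h$ is found by convex programming, and $w=W^{1/2}h$ has the required properties. ∎

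Taking $P$ to be the identity shows that the SOC constraints add nothing to (FSDP).

**Theorem 6.** *Every feasible $W$ of (FSDP) extends to a feasible pair $(W,w)$ of (ISDP). In particular,*
$$v(\mathrm{SDP})\le v(\mathrm{ISDP})\le v(\mathrm{FSDP})\le v(\mathrm{BTLS}).$$

The exponent $1/3$ will come from another choice, $P=B$.

## 4. Approximation

Let $W$ be any feasible point of (SDP), and write $v=\operatorname{Tr}(MW)$ and $\omega=W_{n+1,n+1}$. The constraints say that $W_{ii}\le\omega$, so $\omega\ge1/(n+1)$. Define the *mean* $\mu$ and a vector $w_0$ by
$$\mu_i=W_{i,n+1}/\omega,\qquad w_0=\sqrt\omega\binom{\mu}{1}.$$
Since $W\succeq 0$, we have $w_0w_0^T\preceq W$. It follows that $\mu\in\Omega$ and $\|Bw_0\|^2\le v$.

Call $a\in\mathcal A$ *tight* if $a^T\binom\mu1<1/2$, and let $k$ be the number of tight vectors. Then $\|\mu\|^2\ge k/4$, and hence
$$f(\mu)\le\frac{(n+1)\,v}{1+k/4}.\tag{5}$$
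Also $a^TWa\le4\omega$ for all $a\in\mathcal A$, so
$$\sqrt{a^TWa}\le4a^Tw_0\qquad\text{if $a$ is not tight}.\tag{6}$$

For small $k$, we use the partial coloring theorem of Lovett and Meka [17] in the deterministic form of Levy, Ramadas and Rothvoss. The following statement is their Theorem 1, applied to $\pm g_j/\|g_j\|$ with starting point $0$.

**Lemma 7** ([15]). *There is an absolute constant $c_0\ge1$ with the following property. Given $g_j\in\mathbb R^r$ and $\alpha_j\ge0$ with $\sum_j\exp(-\alpha_j^2)\le r/64$, one can compute in polynomial time $h\in[-1,1]^r$ with $\|h\|^2\ge r/2$ and $|g_j^Th|\le c_0\alpha_j\|g_j\|$ for all $j$.*

**Lemma 8.** *Suppose $v>0$, and suppose $\theta>0$ and $w$ are given with*
$$ww^T\preceq W,\qquad\|Wa\|\le\theta\,a^Tw\quad\forall a\in\mathcal A.\tag{7}$$
*Then one can compute in polynomial time $x\in\Omega$ with $f(x)\le C\big(\theta^2k+\ln^2(2n)\big)v$.*

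**Proof.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $W$. We construct one candidate for each index $r$.

Let the columns of $U$ be an orthonormal basis of the span of the first $r$ eigenvectors, chosen so that $U^TMU$ is diagonal. We have $\lambda_rUU^T\preceq W$ and $\lambda_r^2UU^T\preceq W^2$. Therefore $\operatorname{Tr}(U^TMU)\le v/\lambda_r$, and (6) and (7) give
$$\|U^Ta\|\le\frac{\theta\,a^Tw}{\lambda_r}\ \ \text{for all }a,\qquad\|U^Ta\|\le\frac{4a^Tw_0}{\sqrt{\lambda_r}}\ \ \text{for non-tight }a.\tag{8}$$

Apply Lemma 7 to the vectors $U^Ta$, with the parameters
$$\alpha_r=\sqrt{\ln\max\{1,128k/r\}}\ \ \text{for tight }a,\qquad\beta=\sqrt{\ln(256n)}\ \ \text{otherwise}.$$
The two groups contribute at most $r/128$ and $1/128$ to the sum in that lemma, so it applies and returns a vector $h$. Put
$$t_r=\min\Big\{\frac{\lambda_r}{c_0\theta\alpha_r},\ \frac{\sqrt{\lambda_r}}{4c_0\beta}\Big\},\qquad p_\pm=w+w_0\pm t_rUh,$$
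where the first term of the minimum is $+\infty$ if $\alpha_r=0$.

By (8), $t_r|a^TUh|$ is at most $a^Tw$ for tight $a$, and at most $a^Tw_0$ otherwise. Both $w$ and $w_0$ lie in $\mathcal C$, so $p_\pm\in\mathcal C$. For one of the two signs,
$$\|p_\pm\|^2\ge t_r^2\|h\|^2\ge rt_r^2/2.$$
Since $U^TMU$ is diagonal and $|h_j|\le1$, we have $\|BUh\|^2\le v/\lambda_r$. Together with $t_r\le\sqrt{\lambda_r}$ and $\|Bw\|^2\le v$, this gives $\|Bp_\pm\|\le3\sqrt v$. The candidate thus has value at most $18v/(rt_r^2)$.

Let $\gamma v$ be the least value of a candidate. We may assume $\gamma>0$. Then $t_r\le\sqrt{18/(\gamma r)}$ for every $r$. Whichever term defines $t_r$, we obtain
$$\lambda_r\le\frac{C\theta\alpha_r}{\sqrt{\gamma r}}+\frac{C\beta^2}{\gamma r}.$$
Now sum over $r$, using $\sum_r\lambda_r=1$ and
$$\sum_r\frac{\alpha_r}{\sqrt r}\le\int_0^{128k}\sqrt{\frac{\ln(128k/s)}{s}}\,ds=16\sqrt{\pi k}.$$
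The result is
$$1\le C\theta\sqrt{k/\gamma}+C\ln^2(2n)/\gamma.$$
One of the two terms is at least $1/2$, which proves the bound on $\gamma$. ∎

For (FSDP) we also use the vectors $Wa$ as candidates. Their feasibility is the basic property of the Lovász–Schrijver construction [16]. Such reweighted means are a familiar rounding device; see [3].

**Theorem 9.** *From any feasible point of (ISDP) with objective value $v$, one can compute in polynomial time $x\in\Omega$ with $f(x)\le Cn^{1/2}v$. From any feasible point of (FSDP), one can compute $x\in\Omega$ with $f(x)\le Cn^{1/3}v$. In particular, (BTLS) has a polynomial-time absolute $O(n^{1/3})$-approximation.*

**Proof.** If $v=0$, then $f(\mu)=0$ by (5). Let $v>0$. In both cases we return the best of $\mu$ and the candidates below. Write its value as $\gamma v$, and assume $\gamma>0$. By (5),
$$k\le4(n+1)/\gamma.\tag{9}$$

For (ISDP), condition (7) holds with $\theta=1$. Lemma 8 and (9) give
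$$\gamma\le C\big(n/\gamma+\ln^2(2n)\big),$$
so $\gamma=O(n^{1/2})$.

For (FSDP), every $Wa$ lies in $\mathcal C$. These vectors are not all zero, because $\mathcal A$ spans $\mathbb R^{n+1}$. Add the nonzero ones to the candidates, and let $\gamma_1v$ be their least value. We are done if $\gamma_1=0$. Otherwise, Lemma 5 with $P=B$ gives $w$ with $ww^T\preceq W$ and
$$\|Wa\|\le\frac{\|BWa\|}{\sqrt{\gamma_1v}}\le\frac{a^Tw}{\sqrt{\gamma_1}}\qquad\forall a\in\mathcal A.$$
Apply Lemma 8 with $\theta^2=1/\gamma_1$. Since $\gamma\le\gamma_1$, inequality (9) yields
$$\gamma\le C\big(n/\gamma^2+\ln^2(2n)\big),$$
so $\gamma=O(n^{1/3})$. ∎

**Remark 1.** For an arbitrary box $l\le x\le u$ with $l_i<u_i$, take $a_i^+=\binom{-e_i}{u_i}$ and $a_i^-=\binom{e_i}{-l_i}$. Lemmas 5 and 8 hold with the same proofs if we declare all $2n$ vectors tight and put $w_0=0$. Inequality (9) is lost, and the factors become $O(n)$ for (ISDP) and $O(\sqrt n)$ for (FSDP).

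## 5. Tight examples

We show that these estimates on the unit box are of the right order. For a relaxation $(\mathrm R)$, let $\rho_n(\mathrm R)$ be the least $\rho$ such that $v(\mathrm{BTLS})\le\rho\,v(\mathrm R)$ for all instances with $n$ variables. All three examples press a few coordinates against their upper bounds.

**Lemma 10.** *Let $(s,y)$ be a random vector with finite second moments in an affine subspace $\mathcal L\subset\mathbb R^k\times\mathbb R^{n'}$. Suppose that $\mathrm Es=e$, $\mathrm Ey=0$ and $\mathrm Ey_j^2\le1$ for all $j$. Suppose also that every point of $\mathcal L$ with $s\ge0$ has $\|y\|^2\le Y$. Then, for all $n\ge k+n'$,*
$$\rho_n(\mathrm R)\ge\frac{1+k+\mathrm E\|y\|^2}{1+k+Y}$$
*in each of the following cases, where the conditions are required for all $i,j$:*

1. $\mathrm R=\mathrm{SDP}$;
2. $\mathrm R=\mathrm{ISDP}$, $\ |\mathrm Es_iy_j|\le1$, *and both* $\|\mathrm Es_iy\|^2$ *and* $\|\mathrm Ey_jy\|^2$ *are strictly less than* $\mathrm E\|y\|^2$;
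3. $\mathrm R=\mathrm{FSDP}$, $\ |\mathrm Es_iy_j|\le1$, *and* $\mathrm Es_is_j\ge0$.

**Proof.** Padding $y$ with zeros, we may assume $n=k+n'$. For small $\eta>0$, let $S$ be the image of $\mathcal L$ under $(s,y)\mapsto(e-\eta s,y)$. It contains the point $((1-\eta)e,0)\in\Omega$, and $R(S)\le1+k+Y$. Put
$$X=(e-\eta s,\,y,\,1),\qquad\tau=\mathrm E\|X\|^2,\qquad W=\mathrm EXX^T/\tau.$$
For the instance (1), $\operatorname{Tr}(MW)=1/\tau$ for every $\Lambda$. Moreover, $\tau\to1+k+\mathrm E\|y\|^2$ as $\eta\to0$. By Lemma 2, it suffices to check that $W$ is feasible for small $\eta$.

The slacks $a^TX$ are $\eta s_i$, $2-\eta s_i$ and $1\pm y_j$. For small $\eta$, the product of $2-\eta s_i$ with any slack has positive expectation. Two slacks of the last kind have nonnegative expected product, since $|\mathrm Ey_iy_j|\le1$. This settles case 1.

In cases 2 and 3, we also have $\mathrm Es_i(1\pm y_j)\ge0$. Only the products $s_is_j$ remain. They have nonnegative expectation in case 3. They involve two upper bounds, so they do not occur in (ISDP).

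It remains to verify the SOC constraints in case 2. Take $w=\mathrm EX/\sqrt\tau$, so that $ww^T\preceq W$. The constraint for $a$ reads
$$\Big\|\frac{\mathrm E(a^TX)X}{\mathrm E\,a^TX}\Big\|^2\le\tau.$$
As $\eta\to0$, the vector on the left tends to $(e,y',1)$, where $y'$ is $\mathrm Es_iy$, $0$ or $\pm\mathrm Ey_jy$. The inequality is strict in the limit, so it holds for small $\eta$. ∎

**Theorem 11.** *On the unit box, $(n+1)/3\le\rho_n(\mathrm{SDP})\le n+1$ for $n\ge3$, and*
$$\rho_n(\mathrm{ISDP})=\Theta(n^{1/2}),\qquad\rho_n(\mathrm{FSDP})=\Theta(n^{1/3}).$$

**Proof.** The upper bounds are (5) and Theorem 9. For the lower bounds we apply Lemma 10. In each example, $\mathcal L$ is swept out by $(s,y)$ as the parameters range over the stated affine spaces.

*(SDP).* For $t\in\mathbb R$, let $s=(1+t,1-t)$ and $y=(t/T)e\in\mathbb R^{n-2}$. Take $t=\pm T$ with equal probabilities. Then $\mathrm E\|y\|^2=n-2$, and we may take $Y=(n-2)/T^2$. Letting $T\to\infty$ gives the bound $(n+1)/3$.

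*(ISDP).* Let $d$ be the largest power of two with $d^2+2d\le n$, and let $H$ be a $\pm1$ Hadamard matrix of order $d$. For $t\in\mathbb R^d$, let $s=(e+t,e-t)$, and let $y$ consist of $d$ copies of $Ht/d$. Then $\|y\|=\|t\|$, so we may take $Y=d$.

Give $t$ independent coordinates, each uniform on $\{\pm\sqrt{d/2}\}$. Direct computation gives
$$\mathrm Ey_j^2=|\mathrm Es_iy_j|=\tfrac12,\qquad\mathrm E\|y\|^2=\tfrac{d^2}2,\qquad\|\mathrm Es_iy\|^2=\tfrac{d^2}4,\qquad\|\mathrm Ey_jy\|^2=\tfrac d4.$$
Hence $\rho_n(\mathrm{ISDP})\ge d^2/(2+6d)\ge d/8$, which is of order $\sqrt n$.

*(FSDP).* Let $n$ be large, let $q$ be the largest even integer with $q^3+2q^2\le n$, and put $d=q^2$. By Kashin's theorem [14], there is a subspace $F\subset\mathbb R^d$ of dimension $d/2$ such that
$$\|t\|\le C\|t\|_1/\sqrt d\qquad\forall t\in F.$$
Let $\Pi$ be the orthogonal projector onto $F$. Fix an orthogonal matrix $O$ such that all entries of $O\Pi$ have modulus at most $q^{-1/2}$. Such a matrix exists: for a Haar-distributed $O$, each of the $q^4$ entries violates the bound with probability at most $2\exp(-q/2)$.

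For $t\in F$ and $u\in\mathbb R^d$ with $e^Tu=d$, let $s=(u+t,u-t)$, and let $y$ consist of $q$ copies of $Ot/\sqrt q$. Then $\|y\|=\|t\|$. If $s\ge0$, then $\|t\|_1\le d$, so we may take $Y=C^2d$.

To define the distribution, put
$$\Xi=\tfrac12\big(ee^T+d\,\Pi\circ\Pi+d\operatorname{Diag}(1-\Pi_{11},\dots,1-\Pi_{dd})\big).$$
The Schur product theorem gives $\Xi\succeq0$. Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, we have $\Xi e=de$. Thus $\Xi-ee^T$ is positive semidefinite and annihilates $e$. Moreover,
$$\Xi_{ij}\ge\tfrac12(1+q^2\Pi_{ij}^2)\ge q|\Pi_{ij}|.$$

Take independent Gaussian vectors $u\sim N(e,\Xi-ee^T)$ and $t\sim N(0,q\Pi)$. Almost surely, $e^Tu=d$ and $t\in F$. The entries of $\mathrm Ess^T$ are $\Xi_{ij}\pm q\Pi_{ij}\ge0$. The entries of $\mathrm Esy^T$ are, up to sign, entries of $\sqrt q\,O\Pi$, so they have modulus at most $1$. Each $\mathrm Ey_j^2$ is a diagonal entry of the projector $O\Pi O^T$, so it is at most $1$.

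Finally, $\mathrm E\|y\|^2=qd/2$. Case 3 of Lemma 10 gives
$$\rho_n(\mathrm{FSDP})\ge\frac{qd/2}{1+2d+C^2d},$$
which is of order $n^{1/3}$. ∎

## 6. Conclusion

Under ETH, the best polynomial-time absolute approximation exponent for total least squares on the unit box is $1/3$. The standard and the enhanced SDP relaxations have exponents $1$ and $1/2$. Adding the products of two upper bounds and of two lower bounds attains $1/3$ and makes the SOC constraints unnecessary.

Our reduction takes subexponential time, so it does not give the same threshold under $\mathrm P\ne\mathrm{NP}$ alone. We have also not optimized the constants in the rounding or tested it numerically.

## References

[1] N. Alon, L. Babai and A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, *J. Algorithms*, 7 (1986), 567–583.

[2] K. Anstreicher, Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming, *J. Global Optim.*, 43 (2009), 471–484.

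[3] B. Barak, J. Kelner and D. Steurer, Rounding sum-of-squares relaxations, in *Proc. STOC*, 2014.

[4] A. Beck, A. Ben-Tal and M. Teboulle, Finding a global optimal solution for a quadratically constrained fractional quadratic problem with applications to the regularized total least squares, *SIAM J. Matrix Anal. Appl.*, 28 (2006), 425–445.

[5] A. Beck and M. Teboulle, On minimizing quadratically constrained ratio of two quadratic functions, *J. Convex Anal.*, 17 (2010), 789–804.

[6] M. Bellare and P. Rogaway, The complexity of approximating a nonlinear program, *Math. Program.*, 69 (1995), 429–441.

[7] A. Bhaskara, M. Charikar, R. Manokaran and A. Vijayaraghavan, On quadratic programming with a ratio objective, in *Proc. ICALP*, 2012, arXiv:1101.1710.

[8] S. Burer and K. Anstreicher, Second-order-cone constraints for extended trust-region subproblems, *SIAM J. Optim.*, 23 (2013), 432–451.

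[9] I. Dinur, The PCP theorem by gap amplification, *J. ACM*, 54 (2007), Article 12.

[10] I. Dinur and P. Manurangsi, ETH-hardness of approximating 2-CSPs and directed Steiner network, in *Proc. ITCS*, 2018, arXiv:1805.03867.

[11] U. Feige and L. Lovász, Two-prover one-round proof systems: their power and their problems, in *Proc. STOC*, 1992.

[12] G. Golub and C. Van Loan, An analysis of the total least squares problem, *SIAM J. Numer. Anal.*, 17 (1980), 883–893.

[13] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.*, 63 (2001), 512–530.

[14] B. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.*, 41 (1977), 334–351.

[15] A. Levy, H. Ramadas and T. Rothvoss, Deterministic discrepancy minimization via the multiplicative weight update method, in *Proc. IPCO*, 2017, arXiv:1611.08752.

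[16] L. Lovász and A. Schrijver, Cones of matrices and set-functions and 0–1 optimization, *SIAM J. Optim.*, 1 (1991), 166–190.

[17] S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, *SIAM J. Comput.*, 44 (2015), 1573–1582.

[18] A. Nemirovski, C. Roos and T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center, *Math. Program.*, 86 (1999), 463–473.

[19] Y. Nesterov, Global quadratic optimization via conic relaxation, CORE Discussion Paper, 1998.

[20] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[21] H. Sherali and W. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.*, 3 (1990), 411–430.

[22] J. Sturm and S. Zhang, On cones of nonnegative quadratic functions, *Math. Oper. Res.*, 28 (2003), 246–267.

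[23] P. Tseng, Further results on approximating nonconvex quadratic optimization by semidefinite programming relaxation, *SIAM J. Optim.*, 14 (2003), 268–283.

[24] Z. Xu, Y. Xia and D. Han, On box-constrained total least squares problem, *Numer. Algebra Control Optim.*, 10 (2020), 439–449.

[25] Y. Ye, Approximating quadratic programming with bound and quadratic constraints, *Math. Program.*, 84 (1999), 219–226.
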